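\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\supp}{supp}

\title{Sharp Estimates for Three-Stage Group Partition Testing\\ with Arbitrary Disjoint Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multistage group partition testing, exactly $d$ of $n$ items are defective, and they must be identified in $s$ stages, each consisting of disjoint pools. Shao estimated the optimal worst-case number of tests $T_d(n,s)$ by $sd(n/d)^{1/s}$, to within one test for large $n$, using a recurrence that searches every positive pool separately. We study the problem when pools may cut across earlier pools and the last stage is not restricted to individual tests. For every fixed $d\ge 6$ we prove that
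\[
T_d(n,3)=\Bigl\lceil 3(d-1)\Bigl(\frac{n}{d-1}\Bigr)^{1/3}+O(n^{-1/3})\Bigr\rceil ,
\]
which gives the exact value for almost all $n$. The threshold $6$ is sharp: for $2\le d\le5$ the leading constant is larger, and we determine it for $d=2$ and $d=3$. The formula is also special to three stages: for fixed $s\ge4$ and $d\ge 28s+6$, its analogue can be beaten by a constant factor.
\end{abstract}

\section{Introduction and Results Review}

Group testing, introduced by Dorfman \cite{Dorfman}, is the search for a few defective items by tests on subsets, called pools. A pool is positive if it contains a defective and negative otherwise. General accounts are given by Du and Hwang \cite{DH} and by Aldridge et al.\ \cite{AJS}. We consider deterministic strategies, error-free tests and worst-case cost.

In the multistage group partition testing problem, or $(n,d,s)$ problem, the tests are arranged in $s$ stages. The pools of one stage are disjoint and are chosen knowing only the results of earlier stages. We write $T_d(n,s)$ for the optimal number of tests. Li \cite{Li} showed that about $sd(n/d)^{1/s}$ tests suffice. Damaschke, Sheikh Muhammad and Triesch \cite{DMT} proved that this order of magnitude is necessary. Their lower bound for $d=o(n^{1/s})$, in the form quoted in \cite{Shao}, is
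\begin{equation}\label{eq:dmt}
(1-o(1))\,s(d-1)\Bigl(\frac{n}{d-1}\Bigr)^{1/s}.
\end{equation}
So there is a gap between $d$ and $d-1$. Shao \cite[Theorem 6]{Shao} placed the answer at its upper end, with the estimate
\begin{equation}\label{eq:shao}
\bigl\lceil sd(n/d)^{1/s}\bigr\rceil\le T_d(n,s)\le\bigl\lceil sd(n/d)^{1/s}\bigr\rceil+1
\qquad\text{for } n\ge d\bigl(\tfrac e2d^{2s-3}\bigr)^s .
\end{equation}

The lower bound in \eqref{eq:shao} takes the cost of $d$ positive pools to be the sum of their separate costs. This is valid for \emph{nested} strategies, in which each pool lies inside a pool of the preceding stage. Disjointness within a stage does not force a strategy to be nested, however. We ask how far \eqref{eq:shao} can be improved without that restriction, beginning with $s=3$. Put $k=d-1$.

\begin{enumerate}
\item For $d\ge6$ and large $n$, the answer lies at the lower end of the gap. We determine $T_d(n,3)$ to within one test, and show that it equals $\lceil 3k(n/k)^{1/3}\rceil$ for almost all $n$ (Theorem \ref{th:main}). In effect, one defective is found free of charge.
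\item Among fixed $d\ge2$, the relation $T_d(n,3)\sim3k(n/k)^{1/3}$ holds if and only if $d\ge6$. Moreover $T_2(n,3)\sim(72n)^{1/3}$ and $T_3(n,3)\sim\bigl(9(1+\sqrt{10})^2n\bigr)^{1/3}$ (Theorem \ref{th:small}).
\item For fixed $s\ge4$ and $d\ge28s+6$, even \eqref{eq:dmt} is not a lower bound in this model (Theorem \ref{th:sup}). We prove a lower bound for all fixed $d\ge2$ and $s\ge3$ that reduces to \eqref{eq:dmt} at $s=3$ (Theorem \ref{th:slow}).
\end{enumerate}

The leading term of the lower bound in the first item is that of \eqref{eq:dmt}. The matching strategy and the vanishing additive error are new. Our lower bounds keep one defective hidden behind the others, a device familiar from superimposed codes \cite{KS}. Our strategies create an ambiguity in one stage and remove it cheaply later. This idea goes back to the feedback scheme of Gaarder and Wolf \cite{GW}. See Jiang et al.\ \cite{JPV} for its use on the two-user union channel, where the number of rounds tends to infinity.

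Section 2 fixes the model and proves three lemmas. Section 3 treats three stages with $d\ge6$, and Section 4 treats $2\le d\le5$. Section 5 concerns more stages, and Section 6 lists what remains open. The longer proofs are in the appendices.

\section{Preliminaries and Notations}

We use the following conventions.
\begin{enumerate}
\item Exactly $d\ge2$ items are defective, $d$ is known, and $k=d-1$.
\item An item is \emph{live} if it has not been in a negative pool. Each stage partitions the live items into pools and tests all of them. After stage $s$ the results must determine the defective set. Allowing live items to stay untested would change $T_d(n,s)$ by at most $s$, since they can form one extra pool in each stage.
\item A live item inferred to be good can be put in any pool without affecting a result, so we ignore such items when describing a strategy. We may also add good dummy items.
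\item The pools of the first stage are called \emph{groups}. A \emph{cell} is a nonempty intersection of a group with a pool of the second stage. The number of pools in stage $i$ is denoted by $m_i$.
\item To \emph{pair} two disjoint sets is to test them in pools containing at most one item from each. The number of tests is the size of the larger set.
\item Asymptotic notation refers to $n\to\infty$ with $d$ and $s$ fixed.
\end{enumerate}

The first lemma bounds the cost of the last stage. Two different items are \emph{companions} if they have shared a pool in each of the first $s-1$ stages.

\begin{lemma}\label{lem:hidden}
Let $X$ be a set of $k$ items. In the first $s-1$ stages declare a pool positive exactly when it meets $X$, and let $U$ be the resulting set of live items. If $U\ne X$, these results are produced by some $d$-set, and
\[
m_s\ge |U|-k .
\]
If, in addition, the items of $X$ lie in different groups and all but $b$ of them have at least two companions, then $m_s\ge|U|-b$.
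\end{lemma}

\begin{proof}
For $y\in U\setminus X$, the set $X\cup\{y\}$ produces the given results. Two such sets must be distinguished, so the items of $U\setminus X$ lie in different pools of the last stage.

For the second bound, let $y,y'\in U$ be distinct and not among the $b$ exceptional items. If $y\in X$, replace it by a companion other than $y'$, and treat $y'$ likewise. This gives a $k$-set $Z$ that avoids $y,y'$ and has the same results as $X$ so far. Since $Z\cup\{y\}$ and $Z\cup\{y'\}$ must be distinguished, $y$ and $y'$ lie in different pools of the last stage.
\end{proof}

When $U=X$ both bounds are zero, so this case needs no attention below.

\begin{lemma}\label{lem:groups}
Let $s\ge3$. In a strategy with at most $T$ tests, a group with at least $d$ items has at most $\bigl(\frac{T+k}{s-1}\bigr)^{s-1}$ items. Consequently, in an optimal strategy each of the $d$ largest groups has at least $(1-o(1))n/m_1$ items.
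\end{lemma}

\begin{proof}
Declare only the given group $G$ positive. In stages $2,\dots,s-1$ declare only a largest pool positive, as long as that pool has at least $d$ items. If this continues through stage $s-1$, the last such pool has at most $m_s+k$ items by Lemma \ref{lem:hidden}. Otherwise the largest pool of some stage has at most $k$ items, and from that stage on we answer according to any consistent $d$-set. In both cases $|G|\le m_2\cdots m_{s-1}(m_s+k)$, and the AM--GM inequality gives the first claim.

An optimal strategy has $T=O(n^{1/s})$. Its $d$ largest groups therefore hold $o(n)$ items, which gives the second claim.
\end{proof}

The next lemma is the basic saving available to a strategy that is not nested.

\begin{lemma}\label{lem:pair}
Let $A,B,A',B'$ be disjoint sets with $|B|=|B'|$. Suppose we know that $A\cup B$ and $A'\cup B'$ contain exactly one defective each, and that $A\cup A'$ contains a defective. Then one stage with $|A|+|A'|+|B|$ tests finds both defectives.
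\end{lemma}

\begin{proof}
Test the items of $A\cup A'$ individually and pair $B$ with $B'$. At most one of $B,B'$ contains a defective, and the individual tests show which. Hence a positive pair identifies its defective member.
\end{proof}

\section{Estimates of $T_d(n,3)$ for $d\ge 6$}

\subsection{Estimate of Upper Bound}

Suppose the groups have $v^2$ items. The \emph{plain method} splits a positive group into $v$ pools of size $v$ and then tests the live items individually. If at most $d-2$ groups are positive, this takes at most $(d-2)v+dv=2kv$ further tests. The following algorithm keeps the two remaining cases within the same budget.

\begin{algo}\label{alg}
Let $d\ge6$ and let $v$ be a positive even integer.
\begin{description}
\item[step 1:] Add dummies and test $\lceil n/v^2\rceil$ groups of size $v^2$. Let $r$ of them be positive.
\item[step 2:] If $r\le d-2$, use the plain method.
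\item[step 3:] If $r=d$, arrange six positive groups in two \emph{triples} and use the plain method on the others. In each triple call one group the hub and the other two the leaves. Cut each leaf into $v$ blocks of size $v$, and the hub into $2v$ blocks of size $v/2$. Form $2v$ pools, each consisting of a leaf block and a hub block.
\item[step 4:] If $r=d-1$, arrange the positive groups in a \emph{cycle} and cut each into $2v$ blocks of size $v/2$. For every two consecutive groups form $v$ pools, each consisting of one block from each of the two.
\item[step 5:] After step 3 or 4, perform the last stage as in the proof of Theorem \ref{th:upper}.
\end{description}
\end{algo}

\begin{lemma}\label{lem:cycle}
Let $k\ge5$. Let $H$ be a multigraph with $k+1$ edges on the vertices of a $k$-cycle, each edge joining two consecutive vertices. If $H$ has an orientation in which every vertex receives an edge, then $H$ has two nonadjacent vertices of degree at most $2$.
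\end{lemma}

\begin{proof}
The degrees are positive and sum to $2k+2$. Suppose the vertices of degree at most $2$ are pairwise adjacent. As $H$ has no triangle, there are at most two of them. If there is at most one, the degree sum is at least $3k-2>2k+2$.

So there are two, $x$ and $y$. They do not both have degree $1$, since one edge cannot point to both. Hence the degree sum is at least $3k-3$. This forces $k=5$ and, say, $\deg x=1$, $\deg y=2$, with all other degrees equal to $3$. Write the cycle as $x,y,z,u,w$. The multiplicities of $wx,xy,yz,zu,uw$ are then successively $0,1,1,2,1$. Thus $\deg w=1$, a contradiction.
\end{proof}

\begin{theorem}\label{th:upper}
For $n\ge d\ge6$ and every positive even integer $v$,
\[
T_d(n,3)\le\lceil n/v^2\rceil+2kv .
\]
\end{theorem}

\begin{proof}
We show that the last two stages of Algorithm \ref{alg} take at most $2kv$ tests. The case $r\le d-2$ was settled above.

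Let $r=d$, so that each positive group contains exactly one defective. A triple has two or three positive pools. If it has two, test their $3v$ items individually. If it has three, each contains exactly one defective. Two of them, $P$ and $P'$, belong to one leaf. The third contains the defective of the other leaf, so only its leaf block needs testing, at cost $v$. The defective of the hub lies in $P\cup P'$. Lemma \ref{lem:pair}, with the hub blocks as $A$ and $A'$, settles $P\cup P'$ with $2v$ tests. A triple thus costs $2v+3v$ tests in the two stages, and the total is $10v+2(d-6)v=2kv$.

Let $r=k$. The second stage has $kv$ pools of size $v$. If at most $k$ are positive, test their items individually. Otherwise $k+1$ pools are positive, and each contains exactly one defective. Regard them as the edges of a multigraph $H$ on the positive groups. Directing each edge to the group of its defective shows that Lemma \ref{lem:cycle} applies.

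Compared with individual testing, a vertex of degree at most $2$ saves $v/2$ tests on its incident pools. For degree $1$, the defective of the incident pool lies in that group, so the other block is good. For degree $2$, apply Lemma \ref{lem:pair} with the two blocks in that group as $A$ and $A'$. Nonadjacent vertices have no incident pool in common, so the two savings add. The last stage takes at most $(k+1)v-v=kv$ tests.
\end{proof}

\subsection{Estimate of Lower Bound}

The costs of different positive groups can no longer be added, so the recurrence of \cite{Shao} is not available. We replace it by duality for weighted matchings between groups and pools.

\begin{theorem}\label{th:lower}
Let $d\ge3$ and $t=(n/k)^{1/3}\ge16k^2$. Then $T_d(n,3)\ge 3kt-192k^2/t$.
\end{theorem}

\begin{proof}
The proof is given in Appendix \ref{app:lower}.
\end{proof}

\subsection{The Sharp Estimate}

\begin{theorem}\label{th:main}
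Let $d\ge6$, $k=d-1$ and $t=(n/k)^{1/3}\ge200k^2$. Then
\[
\Bigl\lceil3kt-\frac{192k^2}{t}\Bigr\rceil\le T_d(n,3)\le\Bigl\lceil3kt+\frac{4k}{t}\Bigr\rceil ,
\]
and the two bounds differ by at most $1$. If $t$ is an even integer, then $T_d(n,3)=3kt$. For fixed $d\ge 6$,
\[
T_d(n,3)=\Bigl\lceil3(d-1)\Bigl(\frac n{d-1}\Bigr)^{1/3}\Bigr\rceil
\]
for all but $O(N^{2/3})$ of the integers $n\le N$.
\end{theorem}

\begin{proof}
Choose an even $v$ with $|v-t|\le1$. Since $n=kt^3$,
\[
\frac n{v^2}+2kv-3kt=\frac{k(t-v)^2(t+2v)}{v^2}\le\frac{k(3t-2)}{(t-1)^2}\le\frac{4k}t .
\]
Theorems \ref{th:upper} and \ref{th:lower} now give the two bounds, and $(192k^2+4k)/t<1$. If $t$ is an even integer, take $v=t$.

For $n\in[N,2N]$, both bounds equal $\lceil 3kt\rceil$ unless $3kt$ is within $O(N^{-1/3})$ of an integer. In this range $3kt$ passes $O(N^{1/3})$ integers, in steps of order $N^{-2/3}$. So there are $O(N^{2/3})$ exceptions, and summing over dyadic ranges finishes the proof.
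\end{proof}

For example, $T_6(5\cdot10^{12},3)=150\,000$. These parameters lie in the range of \eqref{eq:shao}, whose left side exceeds $169\,000$.

\section{Estimates of $T_d(n,3)$ for $2\le d\le5$}

Define $c_d(n)$ by $T_d(n,3)=3(c_d(n)\,n)^{1/3}$. Let $\underline c_d$ and $\overline c_d$ be its lower and upper limits as $n\to\infty$. Li's strategy gives $\overline c_d\le d^2$, and Theorem \ref{th:main} gives $c_d(n)\to(d-1)^2$ for $d\ge6$. The case $d=3$ involves the function
\begin{equation}\label{eq:F}
F(x)=\frac1x+\Bigl(2-\frac1{3x}\Bigr)\frac2{1-x}=\frac1{3x}+\frac{10}{3(1-x)}\qquad(0<x<1).
\end{equation}
Its minimum is $(1+\sqrt{10})^2/3$, attained at $\beta=1/(1+\sqrt{10})$. Note that $\frac15<\beta<\frac14$.

\subsection{Estimate of Upper Bound}

\begin{proposition}\label{pr:upper}
$\overline c_2\le8/3$, $\overline c_3\le F(\beta)$, $\overline c_4\le32/3$ and $\overline c_5\le52/3$.
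\end{proposition}

\begin{proof}
The strategies are given in Appendix \ref{app:schemes}.
\end{proof}

\subsection{Estimate of Lower Bound}

We describe a pool of the second stage by its \emph{type}, the vector of its cell sizes divided by the cost of the last stage. For a vector $p$ write $p(S)=\sum_{i\in S}p_i$ and $|p|=\sum_ip_i$.

\begin{lemma}\label{lem:types}
Let $r\in\{k,d\}$. There is a finite family of nonzero vectors $p\in\mathbb R_{\ge0}^r$, called types, with weights $\lambda_p>0$, such that
\[
\Lambda:=\sum_p\lambda_p\le\underline c_d,\qquad \sum_p\lambda_pp_i\ge1\quad(1\le i\le r),
\]
and the following hold with $M_i=\max_pp_i$.
\begin{enumerate}
\item[(i)] If $r=d=2$, then $M_1+M_2\le1$, and $|p|+\min(p_1,p_2)\le1$ for every type $p$.
\item[(ii)] If $r=k$, then $\sum_i|p^{(i)}|\le1$ for all types $p^{(1)},\dots,p^{(k)}$ with $p^{(i)}_i>0$.
\item[(iii)] If $r=k$ and $\emptyset\ne S\subseteq\supp p$, then $(|S|+1)p(S)+\sum_{i\notin S}M_i\le1$.
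\item[(iv)] If $r=k=4$, $S\subseteq\supp p$ has two elements, and its complement $\{i,j\}$ lies in the support of a type $q$, then $3p(S)+q_i+q_j+\min(q_i,q_j)\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The proof is given in Appendix \ref{app:types}.
\end{proof}

\begin{proposition}\label{pr:lower}
$\underline c_2\ge8/3$, $\underline c_3\ge F(\beta)$, $\underline c_4>9$ and $\underline c_5>16$.
\end{proposition}

\begin{proof}
We bound $\Lambda$ in Lemma \ref{lem:types}. Note that $M_i>0$, and that the types with $p_i>0$ have total weight at least $1/M_i$.

\emph{The case $d=2$.} Take $r=2$ and put $u=M_1$, so that $M_2\le1-u$. If $u\notin[\frac13,\frac23]$, then $\Lambda\ge3$. Otherwise, a type with $p_1\ge p_2$ satisfies
\[
\frac{p_1}u+\frac{p_2}{1-u}\le\frac{p_1}u+\frac{1-p_1}{2(1-u)}\le\frac32 ,
\]
by (i) and because the middle expression is nondecreasing in $p_1\le u$. Symmetrically, the left side is at most $\frac32$ when $p_2\ge p_1$. Summing with the weights gives $\frac32\Lambda\ge\frac1u+\frac1{1-u}\ge4$.

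\emph{The case $d=3$.} Take $r=2$ and assume $M_1\ge M_2=x$. By (iii), $M_1\le(1-x)/2$, and hence $x\le\frac13$. Again by (iii), every type with $p_2>0$ has $|p|\le\frac13$. These types have total weight at least $1/x$, and the others have $|p|\le(1-x)/2$. As $(1-x)/2\ge\frac13$,
\[
2\le\sum_p\lambda_p|p|\le\frac1{3x}+\Bigl(\Lambda-\frac1x\Bigr)\frac{1-x}2 .
\]
Thus $\Lambda\ge F(x)\ge F(\beta)$.

\emph{The cases $d=4,5$.} Take $r=k$ and put $V_i=\max\{|p|:p_i>0\}$. By (ii), $\sum_iV_i\le1$, so
\[
\Lambda=\sum_i\sum_p\lambda_p\frac{p_i}{|p|}\ge\sum_i\frac1{V_i}\ge k^2 .
\]
Suppose equality holds. Then every type has $|p|=1/k$, and (iii) gives
\begin{equation}\label{eq:rigid}
\sum_{i\notin S}M_i\le\frac{k-1-|S|}{k}\qquad\text{for }S=\supp p .
\end{equation}
Hence every support has at most $k-2$ elements. The supports cannot all be singletons, since then every $M_i$ equals $1/k$, contrary to \eqref{eq:rigid}. This excludes $k=3$.

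For $k=4$, the two-element supports form a graph on $\{1,2,3,4\}$ with at least one edge. If $\{i,j\}$ is the complement of an edge, then $M_i+M_j\le\frac14$ by \eqref{eq:rigid}. So neither $\{i\}$ nor $\{j\}$ is a support, and both $i$ and $j$ lie on edges. By (iv), no two edges are disjoint. The graph is therefore a star with three leaves $i,j,l$, and $\{i,j\}$ is the complement of an edge. No support contains two leaves, so
\[
\Lambda\ge\frac1{M_i}+\frac1{M_j}+\frac1{M_l}>\frac{4}{M_i+M_j}\ge16 ,
\]
a contradiction. Thus $\underline c_d\ge\Lambda>k^2$ in both cases.
\end{proof}

Theorem \ref{th:main} and the two propositions give the following result.

\begin{theorem}\label{th:small}
For fixed $d\ge2$, we have $c_d(n)\to(d-1)^2$ if and only if $d\ge6$. Moreover,
\[
c_2(n)\to\frac83,\qquad c_3(n)\to\frac{(1+\sqrt{10})^2}3,\qquad
9<\underline c_4\le\overline c_4\le\frac{32}3,\qquad16<\underline c_5\le\overline c_5\le\frac{52}3 .
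\]
\end{theorem}

\section{Estimates of General $T_d(n,s)$}

One might expect \eqref{eq:shao} to become correct for all $s$ and all large $d$ once $d$ is replaced by $d-1$. This fails as soon as there is a fourth stage.

\begin{theorem}\label{th:sup}
For fixed $s\ge4$ and $d\ge7$,
\[
T_d(n,s)\le\Bigl(sd-\frac{d-6}{28}\Bigr)\Bigl(\frac nd\Bigr)^{1/s}+O(1).
\]
This is achieved by a strategy whose last stage tests every live item individually. In particular, if $d\ge28s+6$, then $\limsup_n T_d(n,s)/\bigl(sk(n/k)^{1/s}\bigr)<1$.
\end{theorem}

\begin{proof}
The proof is given in Appendix \ref{app:sup}.
\end{proof}

\begin{theorem}\label{th:slow}
For fixed $d\ge2$ and $s\ge3$,
\[
T_d(n,s)\ge(1-o(1))\,s\bigl(k^2(k!)^{(s-3)/k}\,n\bigr)^{1/s}\ge(1-o(1))\,e^{-(s-3)/s}\,sk\Bigl(\frac nk\Bigr)^{1/s}.
\]
\end{theorem}

\begin{proof}
The proof is given in Appendix \ref{app:slow}.
\end{proof}

Counting the possible results of each stage gives only $(1-o(1))s\bigl((d!)^{(s-1)/d}n\bigr)^{1/s}$. Theorem \ref{th:slow} improves on this by a factor that tends to $e^{2/s}$ as $d$ grows.

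\section{Conclusions and Discussions}

With three stages and any fixed $d\ge2$, arbitrary disjoint pools save a constant fraction of the tests in \eqref{eq:shao}. For $d\ge6$ the saving amounts to exactly one defective, and Algorithm \ref{alg} is optimal for almost all $n$.

Two questions remain. We have not determined the leading constant of $T_d(n,3)$ for $d=4,5$, or shown that it exists. The bounds of Theorem \ref{th:small} leave gaps of less than $6\%$ and $3\%$ in the number of tests. For $s\ge4$, Theorems \ref{th:sup} and \ref{th:slow} do not match, and we made no attempt to optimize the constant $28$.

\appendix

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}

We use Egerv\'ary's theorem (see \cite[Chapter 17]{Schrijver}). Given a bipartite graph with nonnegative integer edge weights, there are nonnegative integer vertex labels with two properties: each edge weighs at most the sum of the labels at its ends, and the sum of all labels is the maximum weight of a matching.

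\emph{The first stage.} We may assume that an optimal strategy uses $T\le3kt$ tests. Let its groups $G_1,G_2,\dots$ have sizes $g_1\ge g_2\ge\cdots$. Lemma \ref{lem:groups} gives $g_1\le4k^2t^2$, so $kg_1\le n/4$. Hence $m_1>k$ and
\[
g:=g_k\ge\frac{3n/4}{3kt}=\frac{t^2}4 .
\]
Since $t\ge32k$, we have $\sqrt{g_1}\le g$. Thus $2\sqrt{g_i}-2\sqrt g\ge(g_i-g)/g$ for $i\le k$. Together with $n\le m_1g+\sum_{i\le k}(g_i-g)$ and the AM--GM inequality, this yields
\begin{equation}\label{eq:first}
m_1+2\sum_{i\le k}\sqrt{g_i}\ge\frac ng+2k\sqrt g\ge3kt .
\end{equation}
Declare exactly $G_1,\dots,G_k$ positive. Let $m_2$ be the number of pools used next, and let $m_3$ be the largest number of pools in the third stage over all consistent $d$-sets. Then $T\ge m_1+m_2+m_3$.

\emph{The matching.} Join $i\le k$ to every second-stage pool $P$ that meets $G_i$. Give this edge weight $|P|$ if $|P\cap G_i|\ge3$, and weight $|P|-1$ otherwise. Given a matching, choose $x_i\in P\cap G_i$ when $i$ is matched to $P$. When $i$ is unmatched, choose $x_i$ in a cell of $G_i$ with at least three items. Such a cell exists because $g>6kt\ge2m_2$. Lemma \ref{lem:hidden}, applied to $\{x_1,\dots,x_k\}$, shows that the matching has weight at most $m_3$. So Egerv\'ary's theorem gives labels $v_i$ and $u_P$ with $\sum_iv_i+\sum_Pu_P\le m_3$.

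\emph{The charges.} Mark $\min(u_P,|P|)$ items of each pool $P$ and charge $1$ to each marked item. If $P$ has unmarked items, divide a further charge of $1$ equally among them. Let $C_i$ be $v_i$ plus the total charge on $G_i$. Then
\[
\sum_{i\le k}C_i\le m_2+m_3 .
\]
A pool meeting $G_i$ has at most $v_i+1$ unmarked items, and at most $v_i$ if it meets $G_i$ in three or more items. So every item of $G_i$ has charge at least $1/(v_i+1)$. If $v_i+1\le\sqrt{g_i}/2$, this already gives $C_i\ge2\sqrt{g_i}$.

Otherwise $v_i+1>t/4$, so $v_i\ge1$ and $v_i(v_i+1)\ge t^2/32$. All but at most $2m_2\le6kt$ items of $G_i$ have charge at least $1/v_i$. Hence
\[
C_i\ge v_i+\frac{g_i}{v_i}-\frac{6kt}{v_i(v_i+1)}\ge2\sqrt{g_i}-\frac{192k}t .
\]
Summing over $i$ and using \eqref{eq:first} gives $T\ge3kt-192k^2/t$. \qed

\section{Proof of Proposition \ref{pr:upper}}\label{app:schemes}

Use groups of equal size $g$, and let $r$ of them be positive. We describe a second-stage pool by the sizes of its cells, in units of a scale $h$ of order $\sqrt g$. Rounding and padding with dummies change the cost by $o(\sqrt g)$.

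A scheme has \emph{price} $ab$ if, up to such errors, it uses $ag/h$ tests in the second stage and at most $bh$ in the third. With the best $h$ it costs $(2+o(1))\sqrt{abg}$ tests. Suppose every value of $r$ admits a scheme of price at most $c$. Minimizing $n/g+2\sqrt{cg}$ over $g$ then gives $\overline c_d\le c$. When schemes run side by side on different groups, the square roots of their prices add.

The plain method has price at most $rd$. The triple scheme of Algorithm \ref{alg} works at any scale, with $a=2$ and $b=3$, so it has price $6$.

\emph{The pair scheme.} For two groups with one defective each, use equally many pools $(2,1)$ and $(1,2)$, so that $a=2/3$. A single positive pool costs $3h$ tests. Two positive pools with the same vector cost $4h$ by Lemma \ref{lem:pair}. If the vectors differ, then either both defectives lie in the two large cells or both lie in the two small cells. Test one large cell individually, and pair the other with the union of the small cells. The individual tests show which alternative holds, and the positive pairs can then be decoded. Thus $b=4$ and the price is $8/3$.

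\emph{The case $d=2$.} Use the pair scheme for $r=2$ and the plain method for $r=1$.

\emph{The case $d=4$.} For $r=4$, two pair schemes have price $32/3$. For $r=3$, use the cycle scheme, with $a=3$. If four pools are positive, the degrees sum to $8$, so some vertex has degree at most $2$ and saves $h/2$ tests. Thus $b=7/2$ and the price is $21/2$. For $r\le2$, the plain method has price at most $8$.

\emph{The case $d=5$.} For $r=5$, a pair and a triple have price $(\sqrt{8/3}+\sqrt6)^2=50/3$. For $r=4$, form the pools of two pair schemes, so that $a=4/3$. At most four positive pools cost at most $12h$ tests. With five positive pools, one pair of groups has three of them, and the other pair has exactly two defectives. This costs $9h+4h$ tests, so the price is $52/3$. For $r\le3$, the plain method has price at most $15$.

\emph{The case $d=3$.} For $r=1$, the plain method has price at most $3$. For $r=2$ and $r=3$ we give schemes with $a=F(\beta)$ and $b=1$. Costs below are in units of $h$.

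For $r=2$, use pools $q=(\frac13-\beta,\beta)$ until the second group is exhausted. Put the rest of the first group in pools $(\frac{1-\beta}2,0)$. Then $a=F(\beta)$ by \eqref{eq:F}. Individual testing costs at most $1$ if at most two pools are positive, or if three $q$-pools are. If three pools are positive and exactly two are $q$-pools, Lemma \ref{lem:pair} gives cost $\frac{1-\beta}2+2\beta+\frac13-\beta<1$. If exactly one of the three is a $q$-pool, its defective is in the second group, and the cost is $(1-\beta)+\beta=1$.

For $r=3$, put $\alpha=(1-2\beta)/4$ and $\gamma=(1-\beta)/4$, so that $\alpha<\beta$ and $\alpha<\gamma<2\alpha$. Use pools $q=(\alpha,\alpha,\beta)$, of size $\frac12$, until the third group is exhausted. Put the remaining items in equally many pools $(2\gamma,\gamma,0)$ and $(\gamma,2\gamma,0)$, called $p$-pools. Then
\[
a=\frac1\beta+\Bigl(3-\frac1{2\beta}\Bigr)\frac1{3\gamma}=F(\beta).
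\]
Write $A_P,B_P,C_P$ for the cells of a pool $P$ in the three groups. At least one $q$-pool is positive, so the positive pools fall into one of five cases.
\begin{enumerate}
\item \emph{One or two $q$-pools and nothing else.} Individual testing costs at most $1$.
\item \emph{A $q$-pool $Q$ and a $p$-pool $P$.} Test $P\cup C_Q$ individually and pair $A_Q$ with $B_Q$. The defective of at least one of the first two groups is found in $P$, so the pairs can be decoded. The cost is $3\gamma+\beta+\alpha<1$.
\item \emph{A $q$-pool $Q$ and two $p$-pools.} The only defective of $Q$ lies in $C_Q$. With the pair scheme on the $p$-pools, the cost is $\beta+4\gamma=1$.
\item \emph{Two $q$-pools $Q,R$ and a $p$-pool $P$,} say $(2\gamma,\gamma,0)$. The defectives of the first two groups lie either in $A_P$ and $B_Q\cup B_R$, or in $A_Q\cup A_R$ and $B_P$. Test $B_Q\cup B_R$ individually, which decides between these alternatives. Pair $A_P$ with the larger set $A_Q\cup A_R\cup B_P$, and pair $C_Q$ with $C_R$. The first two defectives are identified, and they show which of $Q,R$ holds the third. The cost is $4\alpha+\gamma+\beta=\frac54(1-\beta)<1$.
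\item \emph{Three $q$-pools $P,Q,R$.} Test $A_P,B_P,A_Q,B_Q$ individually and pair $A_R$ with $B_R$. Test $C_P,C_Q,C_R$ in pools with one item from each. As $R$ holds only one defective, at least one of the first two defectives is found individually. The other is then identified, and the third lies in the remaining pool. The cost is $5\alpha+\beta<1$. \qed
\end{enumerate}

\section{Proof of Lemma \ref{lem:types}}\label{app:types}

Take optimal strategies along a sequence with $c_d(n)\to\underline c_d$. Declare the $r$ largest groups $G_1,\dots,G_r$ positive, and let $g$ be the size of the smallest of them. Define $m_2$ and $m_3$ as in Appendix \ref{app:lower}. By Lemma \ref{lem:groups} and $m_1m_2m_3\le(T/3)^3$,
\[
m_2m_3/g\le\underline c_d+o(1),\qquad g=\Omega(n^{2/3}),\qquad m_2,m_3=O(n^{1/3}).
\]
Fixing $k$ defectives and letting the last one range over a cell shows that every cell has at most $m_3+k$ items. In particular $m_3\to\infty$.

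\emph{Rounding.} Fix an integer $K>\underline c_d$. The type of a pool $P$ is the vector $(|P\cap G_i|/m_3)_i$, rounded down to multiples of $1/K$. The number of possible types is bounded independently of $n$. Discard those that occur fewer than $d$ times, which loses $O(m_3)=o(g)$ items. For each remaining type $p$, let $\lambda_p$ be $m_3/g$ times the number of its pools. Then
\[
\sum_p\lambda_p\le\underline c_d+o(1),\qquad\sum_p\lambda_pp_i\ge1-\underline c_d/K-o(1).
\]
We prove (i)--(iv) for these types with right side $1+O(1/m_3)$. The left sides are multiples of $1/K$, so the inequalities then hold exactly for large $n$.

\emph{Colours.} Fix $d$ pools of the second stage. A \emph{configuration} consists of one cell from each, such that all $r$ groups are represented. If we take one item from each cell of any configuration, the results of the first two stages are always the same. So the third stage that follows these results must distinguish all such $d$-sets. Call its pools \emph{colours}. There are at most $m_3$ of them, and they have the following properties.
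\begin{enumerate}
\item[(a)] The items of a cell in a configuration have distinct colours.
\item[(b)] Two cells of one configuration share at most one colour. Otherwise two shared colours could be assigned to the cells in either order.
\item[(c)] If two configurations differ only by replacing $A$ with $C$, then $A$ and $C$ share no colour.
\item[(d)] If they differ only by replacing $\{A,B\}$ with two other cells $\{C,D\}$, then $A,C$ share no colour or $B,D$ share no colour.
\end{enumerate}
Call a collection of cells from configurations \emph{separated} if any two share at most one colour. By (a), a separated collection has at most $m_3+O(1)$ items in total.

\emph{The inequalities.} Every remaining type occurs at least $d$ times, so the pools chosen below can be taken distinct.

For (i), property (b) gives $M_1+M_2\le1+O(1/m_3)$, which also covers types with a zero coordinate. Now take two pools of a type $p$ with $p_1,p_2>0$, with cells $A,B$ and $A',B'$. The configurations are $\{A,B'\}$ and $\{A',B\}$. By (d) and symmetry, we may assume that $A,B$ share no colour. By (d) again, $A,A'$ share no colour or $B,B'$ share no colour. Together with (b), this shows that $\{A,A',B\}$ or $\{A,B,B'\}$ is separated, as required.

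For (ii), choose $x_i\in G_i$ in a pool of type $p^{(i)}$ and apply Lemma \ref{lem:hidden}.

For (iii), take $|S|+1$ pools of type $p$, with all their cells in the groups of $S$. For each $i\notin S$, take a further pool whose type attains $M_i$, with its cell in $G_i$. Every surjection from the first $|S|+1$ pools onto $S$ gives a configuration. Two chosen cells in different pools lie in a common configuration, and two chosen cells in the same pool are related as in (c). So the chosen cells are separated.

For (iv), take three pools of type $p$ and two of type $q$. Use the configurations that map the former onto $S$ and the latter onto $\{i,j\}$. The six cells of the former in the groups of $S$ are separated, as in (iii). Three cells of the latter, meeting both $G_i$ and $G_j$, are separated, as in (i). By (b), all nine cells together are separated.

\emph{The limit.} By Carath\'eodory's theorem, we may keep at most $r+1$ types and reweight them without changing $\sum_p\lambda_p$ or $\sum_p\lambda_pp$. Deleting types preserves (i)--(iv). Let $K\to\infty$, with $n$ large in terms of $K$, and pass to a subsequence along which the types and weights converge. A coordinate that is positive in the limit is eventually positive, so (i)--(iv) hold in the limit. Finally, delete zero vectors and vectors of weight zero. \qed

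\section{Proof of Theorem \ref{th:sup}}\label{app:sup}

Let $v$ be the least multiple of $12$ with $dv^s\ge n$, and add dummies so that $n=dv^s$. Start with $dv$ equal groups. In stages $2,\dots,s-3$ split each positive pool into $v$ equal parts. After at most $(s-3)dv$ tests, the positive pools have size $v^3$. Arrange them in teams of seven, with at most six left over. In each team call one member the hub and the other six the leaves. Consider a team with $D\ge7$ defectives. The strategy does not need to know $D$.

In stage $s-2$, cut each leaf into $v$ blocks of size $v^2$, and the hub into $6v$ blocks of size $v^2/6$. Test $6v$ pools, each consisting of a leaf block and a hub block. Let $\rho$ of them be positive, so that $6\le\rho\le D$. Call a positive pool \emph{solitary} if it is the only positive pool of its leaf. At most $2(\rho-6)$ positive pools are not solitary.

In stage $s-1$, cut the hub blocks of the solitary pools into pools of size $2v$. Cut all other live blocks into pools of size $v$. The number of tests is at most
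\[
\rho v+\frac v{12}\bigl(\rho+2(\rho-6)\bigr)=\Bigl(\frac{5\rho}4-1\Bigr)v .
\]

In stage $s$, test the live items individually. A solitary pool has a defective in its leaf block. So each of the $\rho$ positive pools has a defective that was placed in a pool of size $v$, and this stage takes at most $\rho v+2(D-\rho)v$ tests.

The team therefore costs at most
\[
\Bigl(5+2D+\frac\rho4\Bigr)v\le\Bigl(\frac57+2+\frac14\Bigr)Dv=\frac{83}{28}Dv .
\]
A leftover pool with $D\ge1$ defectives is searched by repeated splitting into $v$ parts. This costs at most $(1+2D)v\le\frac{83}{28}Dv+\frac v{28}$. The total is at most $(sd-\frac{d-6}{28})v$, and $v=(n/d)^{1/s}+O(1)$.

If $d\ge28s+6$, the coefficient of $v$ is at most $sk$. The upper limit in the theorem is then at most $(k/d)^{1/s}<1$. \qed

\section{Proof of Theorem \ref{th:slow}}\label{app:slow}

Take an optimal strategy, with $T=O(n^{1/s})$ tests, and declare the $k$ largest groups $G_1,\dots,G_k$ positive. By Lemma \ref{lem:groups}, there are at least $(1-o(1))(n/m_1)^k$ sets with one item in each of them. In stage $i$, sets of size $k$ produce at most $\sum_{j\le k}\binom{m_i}j\le(m_i+k)^k/k!$ different results. In stages $2,\dots,s-2$, always choose the result shared by the most surviving sets. This leaves a family $\mathcal F$ with
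\begin{equation}\label{eq:count}
|\mathcal F|\ge(1-o(1))\Bigl(\frac n{m_1}\Bigr)^k\prod_{i=2}^{s-2}\frac{k!}{(m_i+k)^k}.
\end{equation}
The right side tends to infinity. So more than $k$ items are live, and the results so far are produced by a $d$-set. Let $m_s$ be the largest number of pools in the last stage over all consistent $d$-sets. Then $\sum_im_i\le T$.

For a live item $x$, let $z(x)$ be the size of its pool in stage $s-1$. Let $W_i$ be the sum of $1/z(x)$ over the live items of $G_i$, so that $\sum_iW_i=m_{s-1}$. By Lemma \ref{lem:hidden}, the pools meeting any $X\in\mathcal F$ contain at most $m_s+k$ items in total. If $X$ meets $k$ different pools, it follows that $\prod_{x\in X}z(x)\le((m_s+k)/k)^k$. The number of such $X$ is therefore at most
\[
\Bigl(\frac{m_s+k}k\Bigr)^k\prod_{i=1}^kW_i\le\Bigl(\frac{(m_s+k)\,m_{s-1}}{k^2}\Bigr)^k .
\]
For the other members of $\mathcal F$ there are $O(T^{k-1})$ choices of the pools they meet, and $O(T^k)$ sets for each choice. Comparing with \eqref{eq:count} gives
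\[
(1-o(1))\,n^k\le\frac{(m_1\cdots m_s)^k}{k^{2k}(k!)^{s-3}}+O(T^{sk-1}).
\]
The error term is $o(n^k)$ and $m_1\cdots m_s\le(T/s)^s$, which proves the first inequality. The second follows from $k!\ge(k/e)^k$. \qed

\end{document}
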